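# 1-MEAN AND 1-MEDOID 2-CLUSTERING: A DETERMINISTIC LINEAR-TIME APPROXIMATION SCHEME AND AN ALMOST MATCHING LOWER BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract:** A set of $N$ points in $\mathbb R^d$ is to be divided into two clusters, one centered at its centroid and the other at an input point, with the least sum of squared distances to the centers. Pyatkin proved this problem NP-hard, gave a 2-approximation algorithm, and later gave a PTAS. We find a $(1+\varepsilon)$-approximate solution deterministically in time $2^{\mathcal O(1/\varepsilon)}dN$, under any lower and upper bounds on the cluster sizes. Under the Satisfiability Hypothesis, the exponent $1/\varepsilon$ cannot be replaced by $(1/\varepsilon)^{1-\beta}$ for any $\beta>0$. The ratio $1+1/\log N$ is attainable in polynomial time, whereas under the same hypothesis the ratio $1+1/\log^{1+\beta}N$ is not. The scheme also applies to 2-means and to the problem with one given center.

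**Keywords:** 2-clustering, mean, medoid, approximation scheme, deterministic coreset, hardness of approximation.

**MSC:** 68W25, 68Q17, 90C27.

## 1. INTRODUCTION

This paper concerns partitions of a finite set in Euclidean space into two clusters with the least sum of squared distances to the cluster centers. Our aim is to determine how the time needed to find such a partition depends on the required accuracy.

We use the terminology of Pyatkin [1]. A center is a *mean* if it is unrestricted, a *medoid* if it has to be an input point, and *given* if it is fixed in advance. The 2-clustering problems without a mean are polynomially solvable, and the three problems with a mean are NP-hard (see the review in [1]). We concentrate on the 1-mean and 1-medoid problem.

For prescribed cluster sizes, this problem was shown to be NP-hard in [2]. The paper [1] proves strong NP-hardness when each cluster only has to contain two points or more. For unrestricted sizes it gives a 2-approximation algorithm, and it asks for an approximation scheme. Pyatkin [3, 4] then constructed a PTAS for clustering with centers of all three types. The usual way to locate a mean in this line of work is to enumerate tuples of $\Theta(1/\varepsilon)$ input points, as in [5], which puts $1/\varepsilon$ into the exponent of $N$.

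Faster schemes use randomization. For 2-means, linear time was reached in [6], and the dependence $2^{\tilde{\mathcal O}(1/\varepsilon)}$ in [7]; the tilde hides powers of $\log(1/\varepsilon)$. Bhattacharya, Jaiswal and Kumar [8] sample $2^{\tilde{\mathcal O}(1/\varepsilon)}$ candidates for the means of an arbitrary unknown 2-partition. Trying each candidate with each medoid gives a randomized scheme for our problem.

The closest deterministic work is by Cohen-Addad, Saulpic and Schwiegelshohn [9], whose scheme solves 2-means in time $2^{(1/\varepsilon)^{\mathcal O(1)}}(dN)^{\mathcal O(1)}$. It relies on *coresets*, that is, small weighted sets that approximately preserve the cost of all centers. For two clusters, Barger and Feldman [10] had given deterministic coresets of size $2^{\mathcal O(1/\varepsilon^2)}$.

Our main result, Theorem 10, is a scheme that is deterministic, is linear in the input size, and has exponent $\mathcal O(1/\varepsilon)$. Table 1 compares it with the results above. Its main ingredient is a coreset of size $2^{\mathcal O(1/\varepsilon)}$ that respects size constraints and is built deterministically in linear time.

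Table 1: Approximation algorithms for 2-clustering

| Source | Centers | Ratio | Time | Randomized |
|---|---|---|---|---|
| [1] | mean, medoid | $2$ | $\mathcal O(dN^2+N^3)$ | no |
| [3, 4] | any | $1+\varepsilon$ | polynomial for fixed $\varepsilon$ | no |
| [8], trying all medoids | mean, medoid | $1+\varepsilon$ | $2^{\tilde{\mathcal O}(1/\varepsilon)}dN^2$ | yes |
| [9] | two means | $1+\varepsilon$ | $2^{(1/\varepsilon)^{\mathcal O(1)}}(dN)^{\mathcal O(1)}$ | no |
| **This paper** | **mean, any** | $1+\varepsilon$ | $2^{\mathcal O(1/\varepsilon)}dN$ | **no** |

We also strengthen the NP-hardness theorem of [1] to hardness of approximation, including the case of unrestricted sizes (Theorem 8). Under the Satisfiability Hypothesis, this shows that the power of $1/\varepsilon$ in our exponent is optimal. A similar bound for 2-means is noted in [11].

Section 2 states the problem and prepares the tools. Section 3 proves the lower bounds, Section 4 presents the scheme, and Section 5 lists what remains open.

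## 2. PRELIMINARIES

Let $\overline y(\mathcal C)$ denote the centroid of $\mathcal C$.

**Problem 1.** *The input is a set $\mathcal Y=\{y_1,\dots,y_N\}\subset\mathbb R^d$ with $N\ge3$ and integers $1\le L\le U\le N-1$. Find $\mathcal C\subset\mathcal Y$ with $L\le|\mathcal C|\le U$ and $x\in\mathcal Y$ that minimize*
$$f(\mathcal C,x)=\sum_{y\in\mathcal C}\|y-\overline y(\mathcal C)\|^2+\sum_{y\in\mathcal Y\setminus\mathcal C}\|y-x\|^2 .$$

The hardness result of [1] concerns $[L,U]=[2,N-2]$, its algorithm concerns $[L,U]=[1,N-1]$, and $L=U$ is the case of prescribed sizes. Write $f^*$ for the optimum, and put
$$g^*=\min_{c,x\in\mathbb R^d}\sum_{y\in\mathcal Y}\min\{\|y-c\|^2,\|y-x\|^2\}.$$
Then $0<g^*\le f^*$. In running times we count arithmetic operations, comparisons, square roots, and roundings of numbers of size $\mathcal O(N)$. Remark 12 treats bit complexity. Logarithms are binary.

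A *weighted set* $\mathcal Z$ is a list of points $z_1,\dots,z_m$ with positive weights $w_i$ summing to $N$. We regard $\mathcal Y$ as having unit weights. A *split* of $\mathcal Z$ is a vector $\xi$ with $0\le\xi_i\le w_i$ whose *mass* $t=\sum_i\xi_i$ lies in $[L,U]$. Put
$$F_{\mathcal Z}(\xi;c,x)=\sum_i\big(\xi_i\|z_i-c\|^2+(w_i-\xi_i)\|z_i-x\|^2\big),\qquad F_{\mathcal Z}(c,x)=\min_\xi F_{\mathcal Z}(\xi;c,x).$$
The centroid $\overline z(\xi)=\sum_i\xi_iz_i/t$ satisfies the standard identity
$$F_{\mathcal Z}(\xi;c,x)=F_{\mathcal Z}(\xi;\overline z(\xi),x)+t\|c-\overline z(\xi)\|^2. \tag{1}$$

Given an order of $\mathcal Z$, call a split *greedy* if it fills the weights one after another in that order and its mass is $L$, $U$, or the total weight of a prefix. An order has at most $m+2$ greedy splits.

**Proposition 2.** *For any order in which $\langle z_i,c-x\rangle$ is non-increasing, some greedy split attains $F_{\mathcal Z}(c,x)$. For $\mathcal Z=\mathcal Y$, an optimal split that is the indicator of a subset can be found in time $\mathcal O(dN)$.*

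*Proof.* Up to a term independent of $\xi$, the cost is $\sum_i\xi_i\ell_i$, where $\ell_i=\|c\|^2-\|x\|^2-2\langle z_i,c-x\rangle$. For a fixed mass it is best to fill the weights in the given order. The resulting cost is piecewise linear in the mass, with breakpoints at the weights of the prefixes. For $\mathcal Y$, let $t$ be the integer in $[L,U]$ nearest to the number of negative $\ell_i$, and find the $t$ smallest $\ell_i$ by linear-time selection. □

Consequently, $f^*=\min\{F_{\mathcal Y}(c,x)\mid c\in\mathbb R^d,\ x\in\mathcal Y\}$.

We next need a rough solution in linear time. The first half of the proof is the rank-one case of the Frequent Directions method [12].

**Lemma 3.** *In time $\mathcal O(dN)$ one can find points $a_1,a_2$ and a partition $\mathcal Y=\mathcal Y_1\cup\mathcal Y_2$, possibly with an empty part, such that*
$$R:=\sum_{h=1}^2\sum_{y\in\mathcal Y_h}\|y-a_h\|^2\le6g^*.$$

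*Proof.* We may assume that $d\ge2$ and $\overline y(\mathcal Y)=0$. For a unit vector $u$, let $D(u)=\sum_y(\|y\|^2-\langle y,u\rangle^2)$ be the sum of squared distances to the line $\mathbb Ru$. The centroids of an optimal 2-means partition lie on a line through the origin, so $D(u^*)\le g^*$ for some $u^*$.

Put $b_0=0$. For $i=1,\dots,N$, let $\Pi_i$ be the orthogonal projector onto a two-dimensional subspace containing $b_{i-1}$ and $y_i$. By diagonalizing a $2\times2$ matrix, we find in time $\mathcal O(d)$ a vector $b_i$ and a number $\lambda_i\ge0$ (the smaller eigenvalue) such that
$$b_{i-1}b_{i-1}^T+y_iy_i^T=b_ib_i^T+\lambda_i\Pi_i .$$
Summing over $i$ gives
$$D(u)=\|b_N\|^2-\langle b_N,u\rangle^2+\sum_i\lambda_i\big(2-\|\Pi_iu\|^2\big).$$
Thus $\sum_i\lambda_i\le D(u^*)$. Fix a unit vector $u$ with $b_N\in\mathbb Ru$. Then $D(u)\le2\sum_i\lambda_i\le2g^*$.

The numbers $\langle y,u\rangle$ have 2-means optimum $g\le g^*$. Let $J$ be the smallest interval containing them. If $J$ is a point, use one part. Otherwise divide $J$ into $9N$ equal cells. Each cell endpoint $\tau$ partitions the numbers into those at most $\tau$ and those above it. Bucketing and prefix sums give the 2-means costs of all these partitions in time $\mathcal O(N)$.

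We claim that the best of these costs is at most $4g$. Let $c_1\le c_2$ be optimal centers in $J$, and put $\Delta=c_2-c_1$. If $N\Delta^2\le g$, then even the single center $c_1$ costs at most $(\sqrt g+\sqrt N\Delta)^2\le4g$. Otherwise $J$ has length at most $\Delta+2\sqrt g\le3N\Delta$, so some $\tau$ lies in the middle third of $[c_1,c_2]$. Send the numbers at most $\tau$ to $c_1$ and the others to $c_2$. Each number is then at most twice as far from its center as from the nearest center, which proves the claim.

Take the best partition, and let $a_h$ be $u$ times the average of the numbers in part $h$ (or $0$ for an empty part). By the Pythagorean theorem, $R\le D(u)+4g\le6g^*$. □

From now on, $k$ is a positive integer controlling the accuracy, and
$$\delta=3^{-k}k^{-2}.$$
Distributions with close moments are known to be close in the $W_1$ distance [13]. We need the quadratic version of this fact.

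**Lemma 4.** *Let $S,S'$ be random variables with values in $[-1,1]$, and suppose that $|\mathbb ES^j-\mathbb E(S')^j|\le\delta$ for $j=1,\dots,k$. Then they can be coupled so that $\mathbb E(S-S')^2\le(9/k)^2$.*

*Proof.* Let $W_2$ denote the least root mean square difference over all couplings. It is a metric on distributions. We use the Fejér–Korovkin kernel
$$K(\theta)=\frac2{k+2}\Big|\sum_{j=0}^k\sin\frac{(j+1)\pi}{k+2}\,e^{\mathrm ij\theta}\Big|^2=1+2\sum_{j=1}^k\kappa_j\cos j\theta ,$$
for which $|\kappa_j|\le1$ and $\kappa_1=\cos\frac{\pi}{k+2}$.

Let $\varphi=\pm\arccos S$ with an independent fair sign. Let $\Theta$ be independent of $\varphi$, with density $K/(2\pi)$ on the circle, and put $\Psi=\varphi+\Theta$. Then
$$\mathbb E(\cos\Psi-S)^2\le\mathbb E|e^{\mathrm i\Theta}-1|^2=2-2\kappa_1\le\pi^2/k^2 .$$
Since $\varphi$ is symmetric, the density of $\Psi$ at $\psi$ equals
$$\frac1{2\pi}\Big(1+2\sum_{j=1}^k\kappa_j\,\mathbb ET_j(S)\cos j\psi\Big),$$
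where $T_j$ are the Chebyshev polynomials. Define $\Psi'$ from $S'$ in the same way.

By the recurrence $T_{j+1}(s)=2sT_j(s)-T_{j-1}(s)$, the absolute values of the coefficients of $T_j$ sum to at most $3^j$. So the total variation distance between $\Psi$ and $\Psi'$ is at most $\sum_{j=1}^k3^j\delta\le3/(2k^2)$. Two cosines differ by at most 2, hence $W_2(\cos\Psi,\cos\Psi')\le\sqrt6/k$. The triangle inequality gives $W_2(S,S')\le(2\pi+\sqrt6)/k<9/k$. □

Moments can be preserved in all directions at once. The proof combines greedy halving for kernels (see [14]) with blocks of growing size, in the spirit of [15].

**Lemma 5.** *Given a set $G$ of $n\ge1$ vectors in the unit ball of $\mathbb R^d$, one can find in time $2^{\mathcal O(k)}dn$ a non-empty subset $G'$ of size $2^{\mathcal O(k)}$ with the following property. For each unit vector $u$ and each $j=1,\dots,k$, the averages of $\langle v,u\rangle^j$ over $v\in G$ and over $v\in G'$ differ by at most $\delta$.*

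*Proof.* Put $\Phi(v)=k^{-1/2}(v,v^{\otimes2},\dots,v^{\otimes k})$. Then $\|\Phi(v)\|\le1$, and $\langle\Phi(v),\Phi(v')\rangle=\frac1k\sum_{j=1}^k\langle v,v'\rangle^j$ is computable in time $\mathcal O(d+k)$. Since $\langle v,u\rangle^j=\langle v^{\otimes j},u^{\otimes j}\rangle$, it suffices to preserve the average of $\Phi$ within distance $\delta/\sqrt k$.

Let $b=81k/\delta^2$. Perform rounds $i=1,2,\dots$ as long as at least $2b$ vectors remain. In round $i$, discard one vector if their number is odd, and arrange the rest in $h_i\ge b$ pairs. Group the pairs into $\lceil h_i/B_i\rceil$ blocks of at most $B_i=bi^4$ pairs each.

Within a block, process the pairs in turn. Name the members of a pair $v,v'$ so that $\Phi(v)-\Phi(v')$ has a non-positive inner product with the sum of the previous differences in that block. Keep $v$ and discard $v'$.

In a block of $h$ pairs, the sum of the differences has norm at most $2\sqrt h$. Halving changes the average of $\Phi$ by the sum of all differences divided by $2h_i$. By the Cauchy–Schwarz inequality, the norm of this change is at most
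$$\sqrt{\lceil h_i/B_i\rceil/h_i}\le B_i^{-1/2}+h_i^{-1/2}.$$
Discarding the odd vector changes the average by at most $1/h_i\le h_i^{-1/2}$. Since $h_{i+1}\le h_i/2$ and all $h_i\ge b$, the total change is at most
$$b^{-1/2}\Big(\frac{\pi^2}6+\frac2{1-2^{-1/2}}\Big)<9b^{-1/2}=\frac{\delta}{\sqrt k}.$$
Round $i$ uses $\mathcal O(n2^{-i}bi^4)$ inner products, and these numbers sum to $\mathcal O(nb)$. □

The last tool approximates all partial sums of a family of vectors by a short list. It is the variance argument of [16], with sampling proportional to squared length [17] and the usual derandomization by pairwise independence.

**Lemma 6.** *Let $v_1,\dots,v_m\in\mathbb R^d$ have weights $w_i>0$, and put $R'=\sum_iw_i\|v_i\|^2$. In time $2^k(m+k)^{\mathcal O(1)}d$ one can build a list $\mathcal S$ of $\mathcal O(2^k(m+k)^2)$ vectors such that, whenever $0\le\xi_i\le w_i$ for all $i$, some $s\in\mathcal S$ satisfies*
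$$\Big\|s-\sum_i\xi_iv_i\Big\|^2\le\frac{4R'}k\sum_i\xi_i .$$

*Proof.* If $R'=0$, take $\mathcal S=\{0\}$. Otherwise ignore the zero vectors, put $M=m+k$, and choose a prime $P\in[2M,4M]$. Give each index $i$ its own $n_i=\lceil Mw_i\|v_i\|^2/R'\rceil$ residues modulo $P$. This is possible because $\sum_in_i\le2M$. Put $e(\omega)=Pw_iv_i/n_i$ if the residue $\omega$ belongs to $i$, and $e(\omega)=0$ if it is unused. The list consists of the vectors
$$\frac1k\sum_{l\in I}e(\omega_0+l\omega_1),\qquad \omega_0,\omega_1\in\mathbb Z_P,\quad I\subseteq\{1,\dots,k\}.$$

Given $\xi$, choose $\omega_0,\omega_1$ uniformly and independently. Then, using independent coins, include each $l$ in $I$ with probability $\xi_i/w_i$, where $i$ owns the residue $\omega_0+l\omega_1$. Omit $l$ if that residue is unused. The vectors $X_l=\mathbf 1_{l\in I}\,e(\omega_0+l\omega_1)$ are pairwise independent, and
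$$\mathbb EX_l=\sum_i\xi_iv_i,\qquad \mathbb E\|X_l\|^2=\sum_i\xi_i\frac{Pw_i\|v_i\|^2}{n_i}\le4R'\sum_i\xi_i .$$
Their average always belongs to $\mathcal S$. Its expected squared distance from $\sum_i\xi_iv_i$ is at most $(4R'/k)\sum_i\xi_i$, so some outcome is as required. □

## 3. COMPLEXITY RESULT

The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [18] is equivalent to the following statement [19, Lemma 2.1]: for no $\beta>0$ can 3-SAT be decided deterministically in time $2^{\mathcal O(\ell^{1-\beta})}$, where $\ell$ is the number of variables plus clauses. It is consistent with the recent refutations of the Exponential Time Hypothesis; see [19].

We reduce from the following problem, in which $\Delta\ge1$ is an integer constant and $\gamma>0$ is a constant.

**Problem 7.** *The input is a graph with $n$ vertices and maximum degree at most $\Delta$, and an integer $q\in[n/3,n]$. Denoting the independence number of the graph by $\alpha$, distinguish $\alpha\ge q$ from $\alpha\le(1-\gamma)q$.*

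For suitable $\Delta$ and $\gamma$, 3-SAT reduces to Problem 7 in polynomial time with $n\le\ell(\log\ell)^{\mathcal O(1)}$. This follows from Dinur's PCP theorem of quasi-linear size [20] and the linear-size reductions of [21] from MAX 3-SAT to its bounded-occurrence version and then to independent sets. So Problem 7 is NP-hard, and under SH it cannot be solved in time $2^{\mathcal O(n^{1-\beta})}$ for any $\beta>0$.

**Theorem 8.** *Fix $\beta\in(0,1)$. Consider Problem 1 with $[L,U]=[1,N-1]$, with $[L,U]=[2,N-2]$, or with $L=U$ given in the input. In each of these cases:*

1. *approximation within $1+N^{-\beta}$ is NP-hard, even for polynomially bounded integer coordinates;*
2. *under SH, no approximation scheme runs in time $2^{\mathcal O((1/\varepsilon)^{1-\beta})}$ times a polynomial in the input length;*
3. *under SH, no polynomial-time algorithm has ratio $1+(\log N)^{-1-\beta}$.*

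*Proof.* Take an instance of Problem 7, where we may assume that $n$ exceeds any required constant. Put $h=\lceil\sqrt n\,\rceil$, $\lambda=h^{-2}$ and $\rho=\Delta+\lambda$. Note that $1/(4n)\le\lambda\le1/n$.

Create a point $y_i$ for each vertex $i$, using the following coordinates. Unspecified entries are zero.

- Each edge $\{i,j\}$ with $i<j$ has a coordinate equal to $1$ in $y_i$ and to $-1$ in $y_j$.
- Each vertex $i$ has $\Delta-\deg i$ coordinates equal to $1$ in $y_i$.
- One coordinate equals $1/h$ in all of $y_1,\dots,y_n$. As in [1], it rewards large clusters.

Thus $\|y_i\|^2=\rho$. For $i\ne j$, the product $\langle y_i,y_j\rangle$ is $\lambda-1$ if $i$ and $j$ are adjacent, and $\lambda$ otherwise.

Add $W\ge n^4$ copies of the origin, which will be made distinct below, so that $N=n+W$. For prescribed sizes take $L=U=q$. In all three variants, $q\in[L,U]$. We claim that every solution satisfies
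$$f(\mathcal C,x)\ge n\rho-\Delta-\lambda\alpha. \tag{2}$$

*Case 1: $x=0$.* Here $f(\mathcal C,0)=n\rho-\|\sum_{y\in\mathcal C}y\|^2/|\mathcal C|$. Let $\mathcal C$ contain $t$ vertex points, whose vertices span $e$ edges. If $t=0$, then (2) is clear. Otherwise $|\mathcal C|\ge t$ and $2/t\ge\lambda$, so
$$\frac{\|\sum_{y\in\mathcal C}y\|^2}{|\mathcal C|}\le\frac{t\Delta+\lambda t^2-2e}{t}\le\Delta+\lambda(t-e)\le\Delta+\lambda\alpha .$$
The last step holds because deleting one endpoint of each spanned edge leaves an independent set. The same calculation shows that an independent set of size $q$ gives a solution of value
$$K=n\rho-\Delta-\lambda q .$$

*Case 2: $x=y_i$ for a vertex $i$.* Let $c=\overline y(\mathcal C)$. By convexity $\|c\|^2\le\rho=\|x\|^2$, so each copy of the origin pays at least $\|c\|^2$. For a vertex $j\neq i$ we have $\|y_j-x\|^2\ge2\Delta\ge\rho$ and $\|y_j-c\|^2\ge\rho-2\sqrt\rho\,\|c\|$. Therefore, for large $n$,
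$$f(\mathcal C,x)\ge(n-1)\rho-2n\sqrt\rho\,\|c\|+W\|c\|^2\ge(n-1)\rho-\frac{n^2\rho}W\ge n\rho-\Delta-2\lambda .$$
Since $\alpha\ge n/(\Delta+1)\ge2$, inequality (2) follows.

Now add a coordinate that equals $j/W^2$ in the $j$-th copy of the origin and $0$ in the vertex points. All points become distinct. The objective is a sum over coordinates, and the new coordinate contributes between $0$ and $N/W^2\le2/W\le\gamma/24$. As $\lambda q\ge1/12$, we get
$$\alpha\ge q\ \Rightarrow\ f^*\le K+\frac\gamma{24},\qquad\quad \alpha\le(1-\gamma)q\ \Rightarrow\ f^*\ge K+\frac\gamma{12}.$$
Moreover, $K+\gamma/24\le(\Delta+1)n$. So a $(1+\varepsilon_n)$-approximate solution decides Problem 7, where
$$\varepsilon_n=\frac{\gamma}{25(\Delta+1)n}.$$

For the first statement, take $W=n^{\lceil4/\beta\rceil}$. Then $N^{-\beta}\le\varepsilon_n$, and multiplication by $hW^2$ makes all coordinates polynomially bounded integers.

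For the second, take $W=n^4$. Such a scheme would solve Problem 7 in time $2^{\mathcal O(n^{1-\beta})}$.

For the third, take $W=2^{\lceil\varepsilon_n^{-1/(1+\beta)}\rceil}$. Then $(\log N)^{-1-\beta}\le\varepsilon_n$, and the instance would be built and approximated in time $2^{\mathcal O(n^{1/(1+\beta)})}$. □

## 4. APPROXIMATION SCHEME

There are $N$ possible medoids, so in linear time we can spend only $2^{\mathcal O(k)}d$ operations on each. We therefore compress the input first. The decomposition into rings is due to Chen [22]. Its use with size constraints, with cheap rings treated separately, appears in the randomized construction of [23], and coresets with an additive offset come from [24]. We replace the random sampling within a ring by Lemmas 4 and 5.

Let $a_1,a_2,\mathcal Y_1,\mathcal Y_2$ and $R$ be as in Lemma 3. Note that $R\ge g^*>0$.

**Lemma 9.** *Let $k\ge520$. In time $2^{\mathcal O(k)}dN$ one can build a weighted set $\mathcal Z$ of $m=2^{\mathcal O(k)}$ points, each with an anchor $a(z_i)\in\{a_1,a_2\}$, such that $R':=\sum_iw_i\|z_i-a(z_i)\|^2\le5R$ and, for all $c,x\in\mathbb R^d$,*
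$$\big|F_{\mathcal Z}(c,x)+R-R'-F_{\mathcal Y}(c,x)\big|\le\frac{520}k\,F_{\mathcal Y}(c,x). \tag{3}$$

*Proof. Construction.* Put $r_j=2^j\sqrt{R/N}$. The *ring* with anchor $a_h$ and radius $r_j$ consists of the points $y\in\mathcal Y_h$ for which $j$ is the least non-negative integer with $\|y-a_h\|\le r_j$. Write $r_G$ for the radius of a ring $G$. The rings with $j=0$ contribute at most $R$ to the following sum, and the others at most $4R$:
$$\sum_G|G|\,r_G^2\le5R. \tag{4}$$
A point is placed in its ring after $j+1\le4^j$ comparisons. By (4), this takes $\mathcal O(N)$ comparisons in total.

Call a ring *heavy* if $|G|r_G^2>R/k^2$, and *light* otherwise. There are at most $5k^2$ heavy rings. For a heavy ring $G$ with anchor $a$, apply Lemma 5 to the vectors $(y-a)/r_G$, $y\in G$. Put the corresponding subset $G'\subseteq G$ into $\mathcal Z$, with weights $|G|/|G'|$ and anchor $a$.

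Replace all points in the light rings of $\mathcal Y_h$, if there are any, by the single point $a_h$. Its anchor is $a_h$ and its weight is the number of replaced points. The bounds on the size and time follow, and (4) gives $R'\le5R$.

*Transfer of splits.* Fix $c,x$ and a unit vector $u$ with $c-x\in\mathbb Ru$. We define a measure on pairs $(y,z)$ whose marginals are the weights of $\mathcal Y$ and $\mathcal Z$. It is needed only in the analysis.

Pair each point of a light ring with its replacement. On a heavy ring $G$, use Lemma 4 to couple $\langle y-a,u\rangle/r_G$ and $\langle z-a,u\rangle/r_G$, where $y$ is uniform in $G$ and $z$ is uniform in $G'$. Lift this to a coupling of $y$ and $z$, and scale it to total mass $|G|$. Then
$$\int_G\langle y-z,u\rangle^2\le\Big(\frac{9r_G}k\Big)^2|G|,\qquad \Big\|\int_G(y-z)\Big\|\le\delta r_G|G|\le\frac{r_G|G|}k . \tag{5}$$
The second inequality is the case $j=1$ of Lemma 5, which holds in every direction.

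Take a split of either $\mathcal Y$ or $\mathcal Z$. Divide the mass of each pair between the two clusters in the proportion that this split prescribes for the relevant member of the pair. This induces a split of the other set with the same mass.

Below, $p\in\{c,x\}$ is the center to which a piece of mass is assigned, and $a$ is the anchor of its ring. Put
$$A=\int\|y-p\|^2,\qquad B=\int\|z-p\|^2+R-R',\qquad Q=\int\|p-a\|^2 .$$
Expanding the squares about $a$ gives
$$B-A=2\int\langle y-z,p-a\rangle. \tag{6}$$

*Heavy rings.* Let $Q_G$ be the part of $Q$ coming from $G$. Write $p-a=\langle p-a,u\rangle u+e$. Since $c-x\in\mathbb Ru$, the vector $e$ is the same for $p=c$ and $p=x$, and $|G|\,\|e\|^2\le Q_G$. By (5) and the Cauchy–Schwarz inequality,
$$\Big|\int_G\langle y-z,p-a\rangle\Big|\le\frac{9r_G}k\sqrt{|G|Q_G}+\frac{r_G|G|}k\|e\|\le\frac{10}k\sqrt{|G|r_G^2\,Q_G}.$$
By (4) and the Cauchy–Schwarz inequality again, the sum over all heavy rings is at most $(10/k)\sqrt{5RQ}$.

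*Light rings.* Here $z=a$. Fix $h\in\{1,2\}$ and one of the two clusters. Let $\tau$ be the mass that the light rings of $\mathcal Y_h$ send to this cluster, and suppose $\tau>0$. The ring of radius $r_j$ supplies at most $\min\{\tau,R/(k^2r_j^2)\}$ of it. So the integral of $\|y-a\|$ over this mass is at most
$$\sum_{j\ge0}\min\Big\{\tau r_j,\ \frac R{k^2r_j}\Big\}\le\frac4k\sqrt{R\tau}.$$
To see the last inequality, cut the sum at the radius $\sqrt{R/\tau}/k$ and add the two geometric series. This mass therefore contributes at most $(4/k)\sqrt{R\,\tau\|p-a\|^2}$ in absolute value to the integral in (6). The four choices of $h$ and the cluster together contribute at most $(8/k)\sqrt{RQ}$.

*Conclusion.* We have shown that $|B-A|\le2(10\sqrt5+8)\sqrt{RQ}/k\le61\sqrt{RQ}/k$. The triangle inequality gives $\sqrt Q\le\sqrt A+\sqrt R$. Also $R\le6g^*\le6A$. Hence
$$|B-A|\le\frac{61(\sqrt6+6)}k\,A\le\frac{520}k\,A .$$
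Starting from an optimal split of $\mathcal Y$, we obtain
$$F_{\mathcal Z}(c,x)+R-R'\le B\le(1+520/k)F_{\mathcal Y}(c,x).$$
Starting from an optimal split of $\mathcal Z$, we obtain
$$F_{\mathcal Z}(c,x)+R-R'=B\ge(1-520/k)A\ge(1-520/k)F_{\mathcal Y}(c,x).$$
These two bounds give (3). □

The algorithm rests on the following observation. Once the medoid and a suitable vector from Lemma 6 are fixed, the direction from the medoid to a nearly optimal mean lies in a known subspace of dimension at most three. All splits defined by such directions can be enumerated, as in exact algorithms for fixed dimension [16].

**Algorithm B: A $(1+\varepsilon)$-Approximation for Problem 1**

**Step 0:** Put $k=\lceil1800/\varepsilon\rceil$. Find $a_1,a_2$ by Lemma 3 and $\mathcal Z$ by Lemma 9.

**Step 1:** Build the list $\mathcal S$ of Lemma 6 for the vectors $v_i=z_i-a(z_i)$ with weights $w_i$.

**Step 2:** For each $x\in\mathcal Y$ and $s\in\mathcal S$, put $V=\operatorname{span}\{a_1-x,\ a_2-x,\ s\}$ and perform Steps 3 and 4.

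**Step 3:** List orders of $\mathcal Z$ so that, for each $u\in V$, the values $\langle z_i,u\rangle$ are non-increasing in some listed order.

**Step 4:** For each greedy split $\xi$ of each listed order, record the pair $(\overline z(\xi),x)$ with the value $F_{\mathcal Z}(\xi;\overline z(\xi),x)$.

**Step 5:** Let $(c_B,x_B)$ be a recorded pair of least value. Output $x_B$ and a subset $\mathcal C_B\subset\mathcal Y$ attaining $F_{\mathcal Y}(c_B,x_B)$.

**Theorem 10.** *For every $\varepsilon\in(0,1]$, the deterministic Algorithm B finds a $(1+\varepsilon)$-approximate solution of Problem 1 in time $2^{\mathcal O(1/\varepsilon)}dN$.*

*Proof.* Choose $c^*\in\mathbb R^d$ and $x^*\in\mathcal Y$ with $F_{\mathcal Y}(c^*,x^*)=f^*$. Let $\xi^*$ be a split of $\mathcal Z$ attaining $F_{\mathcal Z}(c^*,x^*)$, and let $t$ be its mass. Take the vector $s\in\mathcal S$ that Lemma 6 provides for $\xi^*$, and put
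$$c'=\frac1t\Big(s+\sum_i\xi_i^*a(z_i)\Big).$$
Since $R'\le5R\le30f^*$, we have
$$t\|c'-\overline z(\xi^*)\|^2=\frac1t\Big\|s-\sum_i\xi_i^*v_i\Big\|^2\le\frac{4R'}k\le\frac{120}kf^* .$$
Applying (1) to both $c'$ and $c^*$ gives
$$F_{\mathcal Z}(c',x^*)\le F_{\mathcal Z}(\xi^*;c',x^*)\le F_{\mathcal Z}(c^*,x^*)+\frac{120}kf^*. \tag{7}$$

The vector $c'-x^*$ is $s/t$ plus a convex combination of $a_1-x^*$ and $a_2-x^*$. It thus lies in the subspace $V$ for the pair $(x^*,s)$. By Proposition 2, Step 4 examines a split attaining $F_{\mathcal Z}(c',x^*)$. By (1), the value recorded for this split is at most $F_{\mathcal Z}(c',x^*)$. Hence $F_{\mathcal Z}(c_B,x_B)\le F_{\mathcal Z}(c',x^*)$.

Combining this with (7) and using (3) twice, we obtain
$$\Big(1-\frac{520}k\Big)F_{\mathcal Y}(c_B,x_B)\le F_{\mathcal Z}(c_B,x_B)+R-R'\le\Big(1+\frac{520}k+\frac{120}k\Big)f^* .$$
The output is feasible, and
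$$f(\mathcal C_B,x_B)\le F_{\mathcal Y}(c_B,x_B)\le\Big(1+\frac{1160}{k-520}\Big)f^*\le(1+\varepsilon)f^* .$$

It remains to bound the time. Steps 0, 1 and 5 take $2^{\mathcal O(k)}dN$ operations, if the best recorded pair is maintained along the way.

For Step 3, write $u=\theta_1(a_1-x)+\theta_2(a_2-x)+\theta_3s$. Those expressions $\langle z_i-z_j,u\rangle$ that are non-zero linear forms in $\theta$ define at most $m^2$ planes in $\mathbb R^3$. Their arrangement has $m^{\mathcal O(1)}$ open cells, and a point in each cell can be found in total time $m^{\mathcal O(1)}$ [25]. Sort $\mathcal Z$ for each of these points. The resulting order remains valid on the closure of the cell, and the closures cover $\mathbb R^3$.

Thus Steps 3 and 4 cost $m^{\mathcal O(1)}d$ operations for each of the $N|\mathcal S|$ pairs $(x,s)$. Both $m$ and $|\mathcal S|$ are $2^{\mathcal O(k)}$, which gives the stated bound. □

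The scheme extends to the other two NP-hard problems in the classification of [1].

**Corollary 11.** *The 1-mean and 1-given problem and the 2-means problem, with any size constraint $L\le|\mathcal C|\le U$, have deterministic $(1+\varepsilon)$-approximation algorithms running in time $2^{\mathcal O(1/\varepsilon)}dN$.*

*Proof.* Both optima are at least $g^*$. For the first problem, use only the given center as $x$ in Step 2. The analysis is unchanged.

For 2-means, put $\sigma=\sum_iw_iv_i$. In Step 2, loop over $s\in\mathcal S$ only, with $V=\operatorname{span}\{a_1-a_2,s,\sigma\}$. In Step 4, use the centroids of $\xi$ and $w-\xi$ as the two centers.

In the analysis, apply Lemma 6 to whichever of $\xi^*$ and $w-\xi^*$ has the smaller mass. Then $s$ and $\sigma-s$ approximate the two corresponding sums of the $v_i$, each with squared error at most $(4R'/k)\min\{t,N-t\}$. Define both centers from these vectors as $c'$ was defined above. Their difference lies in $V$, and each adds at most $4R'/k$ to the cost. So $120$ becomes $240$ in (7), and the ratio is at most $1+1280/(k-520)\le1+\varepsilon$. □

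**Remark 12.** Square roots are needed only in Lemma 3, because the radii of the rings enter the computation only through their squares. For rational input, replace that lemma by a search over all pairs of input points as centers. This gives $R\le2g^*$: take from each optimal 2-means cluster the point nearest to its centroid. All computed numbers are then rational, and their length is $2^{\mathcal O(1/\varepsilon)}$ times a polynomial in the input length. The running time on a Turing machine has the same form. So Theorems 8 and 10 can be compared within one model.

Taking $\varepsilon$ of order $1/\log N$ and using the third part of Theorem 8, we obtain the following.

**Corollary 13.** *Problem 1 can be approximated within $1+1/\log N$ in polynomial time. For each fixed $\beta>0$, it can be approximated within $1+\mathcal O(1/\log N)$ in time $\mathcal O(dN^{1+\beta})$. Under SH, it cannot be approximated within $1+1/\log^{1+\beta}N$ in polynomial time.*

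## 5. CONCLUSIONS

The 1-mean and 1-medoid 2-clustering problem has a deterministic approximation scheme with running time $2^{\mathcal O(1/\varepsilon)}dN$, for free, bounded or prescribed cluster sizes. The same holds for the other 2-clustering problems with a mean. Under the Satisfiability Hypothesis, the power of $1/\varepsilon$ in the exponent cannot be lowered.

The constant in our exponent is large, so the scheme is of theoretical interest in its present form. Our lower bound does not exclude time $2^{o(1/\varepsilon)}(dN)^{\mathcal O(1)}$, and we do not know whether this is attainable.
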